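\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Gilbert--Varshamov type bounds on the abundance of Boolean functions satisfying the extended propagation criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V(r)$ be the volume of a Hamming ball of radius $r$ in $\F^n$, and let $n\to\infty$. We show that if $\ell\geq1$ and $V(k)V(\ell)^{300}\leq 2^n$, then almost every Boolean function of $n$ variables can be changed at a vanishing fraction of its inputs so that it satisfies $EPC(\ell)$ of order $k$, is $k$-resilient, and has the largest possible degree $n-k-1$. In particular, there are $2^{(1-o(1))2^n}$ such functions. Conversely, if $\ell_0(\epsilon)\leq\ell\leq k\leq n/2$ and $V(k)V(\ell)^{1-\epsilon}\geq2^n$, then there are only $2^{o(2^n)}$ functions satisfying the criterion, and almost every function is at relative distance $1/2-o(1)$ from all of them. For $\ell_0\leq\ell\leq k$ with $\ell_0$ an absolute constant, the transition therefore occurs at $n=2k+\Theta(\sqrt{k\ell\log(2k/\ell)})$. This is the order given by the Gilbert--Varshamov type bound of Matsumoto et al.\ for primal-dual distances.
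\end{abstract}

\section{Introduction}

The extended propagation criterion of Preneel et al.\ \cite{Pre,Pre91} is a measure of resistance to differential attacks. A Boolean function satisfies $EPC(\ell)$ of order $k$ if each derivative in a nonzero direction of weight at most $\ell$ stays balanced when any $k$ inputs are fixed. A designer wants to know how many variables this requires, and how much freedom is left for other criteria.

Kurosawa and Satoh \cite{KS} built such functions from linear codes with minimum distance $k+1$ and dual distance $\ell+1$, and Carlet \cite{Carlet} extended the method to nonlinear codes. Matsumoto, Kurosawa, Itoh, Konno and Uyematsu \cite{MKIKU} then studied the shortest length $N(k+1,\ell+1)$ of such a linear code. Their upper bound is of Gilbert--Varshamov (GV) type. Up to a constant factor, it says that length $n$ suffices when
\begin{equation}\label{gv}
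V(k)\,V(\ell)\leq 2^n .
\end{equation}
They found this bound loose for small parameters and asked for a tight one. They also remarked that the functions of \cite{KS} are quadratic apart from an offset. The offset is independent of at least $N(k+1,\ell+1)$ of the variables, which limits both the degree and the number of these functions.

In this paper we ask how many variables are needed before the criterion can be imposed on almost every Boolean function. We show that an inequality of the form (\ref{gv}) gives the answer, up to the value of an exponent. As $n\to\infty$, the following hold.
\begin{itemize}
\item If $\ell\geq1$ and $V(k)V(\ell)^{300}\leq2^n$, then almost every function is within relative distance $o(1)$ of a $k$-resilient $EPC(\ell)$ of order $k$ function of degree $n-k-1$ (Theorem~\ref{th:up}). For each fixed $\kappa<1/2$, this allows $k=\lfloor\kappa n\rfloor$ with $\ell$ linear in $n$.
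\item If $\ell_0(\epsilon)\leq\ell\leq k\leq n/2$ and $V(k)V(\ell)^{1-\epsilon}\geq2^n$, then almost every function is asymptotically uncorrelated with every $EPC(\ell)$ of order $k$ function (Theorem~\ref{th:low}).
\end{itemize}
Together these determine the excess $n-2k$ at the threshold within a constant factor, for $\ell_0\leq\ell\leq k$ (Corollary~\ref{cor}). The second result covers all Boolean functions, however constructed. It shows that functions beyond the GV bound are rare, not that they cannot exist.

The closest earlier counting results known to us concern resiliency, which is a linear condition on the truth table. Canfield et al.\ \cite{Can} enumerated $k$-resilient functions for $k$ up to a small multiple of $n/\log n$. Kuperberg, Lovett and Peled \cite{KLP} counted orthogonal arrays by a local central limit theorem, which needs the number of free choices to exceed a fixed power of the number of equations. Our equations are quadratic, and there may be $2^{(1-o(1))n}$ of them. The degree $n-k-1$ is attained for $\ell=1$ in \cite{KS}. We know of no earlier construction attaining it with $\ell$ and $k$ both linear in $n$.

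Our upper bound uses absorption in the sense of \cite{RRS}. A sparse set of inputs is reserved, and changing the function on a suitable subset of it cancels the error in all equations at once. Our lower bound uses the connection between propagation criteria and quantum codes \cite{DGP}.

Section~II gives notation and tools. Sections~III and IV prove the upper and lower bounds, and Section~V lists what remains open. Two lemmas are proved in the appendices.

\section{Preliminaries}

\subsection{Notation}
Put $N=2^n$. The weight of $x\in\F^n$ is $|x|$, and $B_r=\{x:|x|\leq r\}$, $V(r)=|B_r|$, $\chi_b(x)=(-1)^{b\cdot x}$. Logarithms are to base 2 and $H$ is the binary entropy. For $j\leq n/2$,
\begin{equation}\label{ent}
\frac{2^{nH(j/n)}}{n+1}\leq\binom nj\leq V(j)\leq2^{nH(j/n)}.
\end{equation}
A Boolean function is a map $f:\F^n\to\{\pm1\}$. Its degree is that of $(1-f)/2$ over $\F$. For a real function $f$, put $\hat f(b)=\sum_xf(x)\chi_b(x)$. Throughout, $g$ is a uniformly random Boolean function and $n$ is sufficiently large. All $o(1)$ terms are uniform in $\ell$ and $k$.

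\subsection{$EPC(\ell)$ of order $k$}
We use the spectral form \cite{XM} of the definitions.

\begin{definition}
A function $f$ is $k$-resilient if $\hat f(b)=0$ for all $b\in B_k$. It satisfies $EPC(\ell)$ of order $k$ if
\[
\sum_xf(x)f(x+a)\chi_b(x)=0
\]
for all $a\in B_\ell\setminus\{0\}$ and $b\in B_k$. The set of functions satisfying this criterion is $\mathcal E(n,\ell,k)$.
\end{definition}

For $\ell\geq1$ and $k\leq n-3$, either property forces $\deg f\leq n-k-1$ \cite{Sie,Pre}.

\subsection{Known results}
A family of subsets of an $m$-set \emph{shatters} $G$ if every subset of $G$ is the intersection of $G$ with a member. By the Sauer--Shelah lemma \cite{Sauer}, a family of more than $\sum_{i<j}\binom mi$ sets shatters some $j$-set. In particular, $2^{0.85m}$ sets shatter a set of size at least $m/4$. We use the inequalities of Hoeffding, Chernoff and Bernstein, Rademacher symmetrization and contraction \cite{LT}, and three further results.

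\begin{proposition}[reverse Minkowski theorem \cite{RS}]\label{rm}
If every sublattice of a lattice $\Lambda$ of rank $r$ has determinant at least $1$, then $\sum_{y\in\Lambda}e^{-\pi t^2\|y\|_2^2}\leq3/2$ for $t=10(\log r+2)$.
\end{proposition}

\begin{proposition}[\cite{Ban,LSV}]\label{ban}
Let $u_i\in\R^r$ have $\|u_i\|_2\leq1$, and let $t_i\in[0,1]$. There are $\xi_i\in\{0,1\}$ with $\|\sum_i(t_i-\xi_i)u_i\|_\infty=O(\sqrt{\log 2r})$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 4.1.1]{Tropp}}]\label{nck}
For real $d_1\times d_2$ matrices $M_i$ and independent standard Gaussians $\gamma_i$, we have $\E\|\sum\gamma_iM_i\|\leq\sqrt{2v\ln(d_1+d_2)}$, where $v=\max\{\|\sum M_iM_i^T\|,\|\sum M_i^TM_i\|\}$.
\end{proposition}

\subsection{Lattices of relations}
The next definition is a form of the canonical filtration of a lattice; see \cite{RS}.

\begin{definition}
Let $R=(w_1,\dots,w_m)$ be a list of vectors in $\{-2,\dots,2\}^d$ with $m\leq N$. For a sublattice $T$ of $\{t\in\Z^m:\sum t_iw_i=0\}$ and $j=1,2$, put
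\[
\Psi_j(T)=\log\det T+j(m-\operatorname{rank}T).
\]
Let $\Psi(R)=\min_T\Psi_1(T)$. Let $T(R)$ be a minimizer of $\Psi_2$ of largest rank, and let $\Pi_R$ be the orthogonal projection onto $T(R)^\perp$.
\end{definition}

\begin{lemma}\label{lat}
\begin{enumerate}
\item We have $0\leq\Psi(R)\leq dn$. The lattice $T(R)$ is unique, and $\dim T(R)^\perp\leq dn$.
\item For each $c\in\Z^m$ there is a random $\tilde c\in c+T(R)$ with
\[
\E e^{\langle\tilde c-\Pi_Rc,\,y\rangle}\leq3e^{200n^2\|y\|_2^2}\quad(y\in\R^m).
\]
In particular, some $\tilde c$ has $\|\tilde c-\Pi_Rc\|_\infty\leq n^2$.
\item Suppose that appending $w$ to $R$ gives $\Psi(R,w)\leq\Psi(R)+\beta^2/2$, where $0<\beta\leq1$. Then $w=\sum\zeta_iw_i$ for some $\zeta\in\Z^m$ with $\|\Pi_R\zeta\|_2\leq\beta$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lat}.

\section{Upper Bound}

\begin{theorem}\label{th:up}
Let $\ell\geq1$, $k\geq0$ and $V(k)V(\ell)^{300}\leq2^n$, and put $\rho=V(k)/2^n$. With probability $1-o(1)$, the function $g$ differs at no more than $\rho^{1/6}2^n$ inputs from some $f\in\mathcal E(n,\ell,k)$ that is $k$-resilient and has degree $n-k-1$. The number of such $f$ is $2^{(1-o(1))2^n}$.
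\end{theorem}

The hypothesis is assumed throughout this section. It implies $2k+2\leq n$. We write
\[
L=V(\ell)>n,\quad\beta=\rho^{1/3}\leq L^{-100},\quad p=L^{25}\beta .
\]

\subsection{The effect of changing one value}
Put $A=B_\ell$, $B=B_{k+1}$ and $d=|A||B|\leq L^2\rho N$. For a Boolean function $f$, define $\Phi(f)\in\Z^{A\times B}$ by $\Phi_{0,b}=\hat f(b)$ and
\[
\Phi_{a,b}=\sum_xf(x)f(x+a)\chi_b(x)\quad(a\neq0).
\]
Let $\psi_0(x)=(\chi_b(x))_{b\in B}$, and let $\psi_a(x)=\psi_0(x)+\psi_0(x+a)$ for $a\neq0$. Define
\[
\G=\F^n\times\{\pm1\}^A,\qquad v(x,\sigma)=(\sigma_a\psi_a(x))_{a\in A}.
\]
We call $x$ the \emph{position} and $\sigma$ the \emph{pattern} of $(x,\sigma)$. Note that $|\G|\leq2^{2L}$ and $v(x,-\sigma)=-v(x,\sigma)$. A \emph{symmetry} is a map $(x,\sigma)\mapsto(x+t,\sigma\sigma')$. It changes the signs of fixed coordinates of $v$, so it preserves all linear relations among the vectors $v(\omega)$.

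The pattern of $g$ at $x$ is given by $\sigma_0=g(x)$ and $\sigma_a=g(x)g(x+a)$ for $a\neq0$. Call a set of positions \emph{separated} if its points are at distance more than $2\ell$ from each other. On a separated set, the patterns of $g$ are independent and uniform. Negating $g$ on a subset $F$ of it subtracts $2\sum_{x\in F}v(x,\sigma(x))$ from $\Phi(g)$.

Put $v_*(x)=v(x,\mathbf1)$. For $a\in A$, let $v_a(x)$ have block $a$ equal to $2\psi_a(x)$ and all other blocks zero. Let $T$ and $\Pi$ be the lattice and the projection attached to the list $(\psi_0(x))_{x\in\F^n}$. Then $\sum_xt(x)v_\alpha(x)=0$ for all $t\in T$ and $\alpha\in A\cup\{*\}$.

\begin{lemma}\label{rep}
There is a vector $\Phi^*$ with the following properties. Any $f$ with $\Phi(f)=\Phi^*$ lies in $\mathcal E(n,\ell,k)$, is $k$-resilient, and has degree $n-k-1$. With probability $1-o(1)$ there are functions $c_\alpha:\F^n\to\Z$ such that $\|\Pi c_\alpha\|_\infty\leq2L^2\sqrt\rho$ and
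\begin{equation}\label{eq:rep}
\Phi(g)-\Phi^*=2\sum_{\alpha\in A\cup\{*\}}\sum_xc_\alpha(x)v_\alpha(x).
\end{equation}
\end{lemma}

\begin{proof}
By uniqueness, $T$ is invariant under translations and coordinate permutations. Hence $\Pi$ projects onto the span of $\{\chi_b:b\in\Omega\}$, where $\Omega\supseteq B$ is a union of weight levels. Also $|\Omega|\leq|B|n\leq L^2\rho N$.

Let $e_i$ be the unit vectors, and let $t^*$ be the convolution of the functions $\delta_{e_{2i-1}}-\delta_{e_{2i}}$ for $1\leq i\leq k+1$. Then $|\hat t^*(b)|=2^{k+1}$ if $b$ has exactly one 1 in each of these $k+1$ pairs of coordinates, and $\hat t^*(b)=0$ otherwise. Put $\Phi^*=2\sum_xt^*(x)v_*(x)$. Its entries with $b\in B_k$ vanish, and $\Phi^*_{0,b^*}=2^{k+2}$ for $b^*=e_2+e_4+\dots+e_{2k+2}$.

If $\Phi(f)=\Phi^*$, then $f$ sums to $2$ on the subcube where the coordinates in $b^*$ vanish. So $f$ has odd weight on a subcube of dimension $n-k-1$, which gives the degree. Moreover,
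\[
4^{k+1}\binom{n-2k-2}{w-k-1}\leq(n+1)\binom nw
\]
for every $w$. Summing over the levels of $\Omega$ gives $\|\Pi t^*\|_\infty\leq(n+1)|\Omega|/N\leq L^2\sqrt\rho$.

Since $3(n+1)|\Omega|<N$, we can choose $z_1,z_2$ such that $z_1,z_2,z_1+z_2\notin\Omega+B_1$. Let $I_1$ be the indicator of $z_1^\perp$, and $I_2$ that of $z_1^\perp\cap z_2^\perp$. Put $s=(1-g)/2$, $c_0=0$ and $c_*=I_1-s-t^*$. For $a\neq0$, fix $i$ with $a_i=1$ and put
\[
c_a(x)=\mathbf1[x_i=0]\,\bigl(s(x)s(x+a)-I_2(x)\bigr).
\]
Replacing $I_1$ by $1/2$ and $I_2$ by $1/4$ changes no Fourier coefficient in $\Omega$. After this replacement, (\ref{eq:rep}) follows from $\psi_a(x+a)=\psi_a(x)$ and
\[
g(x)g(x+a)=1-2s(x)-2s(x+a)+4s(x)s(x+a).
\]
The same replacement shows that $\Pi\E c_a=0$ and $\Pi\E c_*=-\Pi t^*$.

The values of each $c_\alpha$ are independent, and each row of $\Pi$ has squared norm $|\Omega|/N$. By Hoeffding's inequality, with probability $1-o(1)$ all entries of all $\Pi(c_\alpha-\E c_\alpha)$ have absolute value at most $n\sqrt{|\Omega|/N}\leq L^2\sqrt\rho$.
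\end{proof}

\subsection{Absorbers}
We write $\E_\omega$ for the average over $\G$, and $\langle\cdot,\cdot\rangle$ for the unnormalized inner product. A \emph{subset sum} of $S\subseteq\G$ is a sum of $v(\omega)$ over a subset of $S$.

\begin{definition}\label{def:abs}
An \emph{absorber} consists of a set $S\subseteq\G$, a \emph{domain} $D\subseteq\G$, and at most $2^{3L}$ \emph{tests} $\phi:\G\to[-1,1]$ with $N\E_\omega\phi^2\leq1$. It must have the following property. Let $C:\G\to\Z$ vanish outside $D$, and suppose that $C=C'+C''$ with real $C',C''$ satisfying
\[
\|C'\|_\infty\leq\beta2^{-L},\qquad|\langle C'',\phi\rangle|\leq L^7\ \text{ for every test }\phi.
\]
Then $\sum_\omega C(\omega)v(\omega)$ is a subset sum of $S$.
\end{definition}

Fix a maximal linear code $U$ with minimum distance more than $2\ell$. It has at most $V(2\ell)\leq L^2$ cosets. For a coset $X$, put $\G_X=X\times\{\pm1\}^A$. A \emph{sample} on $X$ is obtained by selecting each $x\in X$ independently with probability $p$ and giving it an independent uniform pattern.

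\begin{lemma}\label{abs}
Using additional randomness, a sample $S$ on $X$ can be made into an absorber, possibly with empty domain, in such a way that $\Pr[\omega\in D]\geq L^{-18}$ for each $\omega\in\G_X$.
\end{lemma}

\begin{proof}
Split $S$ into $S_1$ and $S_2$ by fair coins. Put $m=p|X|\geq L^{23}\beta N$. With probability $1-o(1)$ we have $m/4\leq|S_1|\leq m$.

\emph{Step 1: obtaining multiplicities.}
Say that $G\subseteq S_1$ has \emph{capacity} $\mu$ if $\sum_{\omega\in G}\eta_\omega v(\omega)$ is a subset sum of $S_1$ for every $\eta\in\Z^G$ with $\|\eta\|_\infty\leq\mu$. For a set of $j$ elements with $20dn\leq j\leq N$, the subset sums take at most $(4j+1)^d\leq2^{j/10}$ values. The same bound holds for the signed sums.

Multiplying the patterns in $S_1$ by independent uniform signs does not change their law. The zero-sum subsets of the resulting set correspond to the sign vectors that give the same signed sum as the chosen one. So, with probability at least $1-2^{-|S_1|/20}$, there are at least $2^{0.85|S_1|}$ zero-sum subsets. They shatter a set $G$ of size at least $|S_1|/4$. The negative of any subset sum of $G$ is then a subset sum of $S_1\setminus G$. Hence $G$ has capacity $1$.

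Now let $G$ have capacity $\mu$ and size at least $20dn$. Some $2^{0.9|G|}$ subsets of $G$ have a common sum, and they shatter a set $G'$ with $|G'|\geq|G|/4$. Taking differences of two such subsets, we can replace any coefficient vector in $\{0,\pm1\}^{G'}$ by one in $\{0,\pm1\}^{G\setminus G'}$ with the same sum. Hence $G'$ has capacity $2\mu$.

Iterate until $4L^8\leq\mu<8L^8$. The resulting set $G$ has
\[
|G|\geq m/(16\mu^2)\geq L^{-17}m\geq L^6\beta N .
\]
Since $dn\leq L^3\beta^3N$, the size condition held at every step.

\emph{Step 2: a large domain.}
Identify a list of elements of $\G$ with the list of their vectors. Start with the empty list $R$, and append unused elements of $G$ as long as one of them raises $\Psi$ by more than $\beta^2/2$. By Lemma~\ref{lat}, this stops at length at most $r=2L^3\beta N$. The set
\[
D(R)=\{\omega\in\G_X:\Psi(R,v(\omega))\leq\Psi(R)+\beta^2/2\}
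\]
then contains $G\setminus R$. Thus it contains at least $L^{-17}m/2$ elements of $S_1$.

We apply the sample compression argument of \cite{LW}. Fix a list $R$ for which $D(R)$ has density less than $L^{-17}/8$ in $\G_X$. By Chernoff's bound, $D(R)$ contains that many elements of $S_1$ with probability at most $2^{-L^{-17}m/2}$. There are at most $2^{3Lr}$ lists of length at most $r$, and $3Lr=o(L^{-17}m)$.

So, with probability $1-o(1)$, we have $|S_1|\leq m$ and there is a list $R$ of distinct elements of $S_1$, of capacity $4L^8$, such that $D(R)$ has density at least $L^{-17}/8$. In that case choose such an $R$ uniformly. Let $D$ be $D(R)$ with every element removed whose position occurs in $S_1$. In the other case put $D=\emptyset$. The removal costs density at most $p$. The law of $D$ is invariant under the symmetries with $t\in U$, and these act transitively on $\G_X$. Therefore $\Pr[\omega\in D]\geq L^{-17}/10$ for each $\omega\in\G_X$.

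\emph{Step 3: the tests.}
Fix $S_1$, $R$ and $D\neq\emptyset$. The set $D$ is closed under negating patterns. For $\omega\in D$, take $\zeta(\omega)\in\Z^R$ from Lemma~\ref{lat}(3), with $\zeta(x,-\sigma)=-\zeta(x,\sigma)$. Put $u(\omega)=\Pi_R\zeta(\omega)$ on $D$ and $u=0$ elsewhere. Thus $\|u(\omega)\|_2\leq\beta$.

Let $\Sigma=N\E_\omega[uu^T]$. The tests are the functions
\[
\phi_y(\omega)=\langle y,(I+\Sigma)^{-1}u(\omega)\rangle,
\]
where $y$ is a coordinate vector or a vector $u(\omega')/\beta$. They satisfy the bounds in Definition~\ref{def:abs}. Consider the symmetric convex body
\[
K=\{z_0+N\E_\omega[hu]:\|z_0\|_\infty\leq1,\ \|h\|_\infty\leq\beta\}\subseteq\R^R,
\]
where $h$ ranges over real functions on $\G$. Its support function is
\[
q(y)=\|y\|_1+\beta N\E_\omega|\langle y,u\rangle|.
\]
For every real function $F$ on $\G$,
\begin{equation}\label{ridge}
z=\sum_\omega F(\omega)u(\omega)\ \in\ \Bigl(\max_\phi|\langle F,\phi\rangle|\Bigr)K.
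\end{equation}
To see this, take $z_0=(I+\Sigma)^{-1}z$ and $h=\langle u,z_0\rangle$, so that $z=z_0+N\E_\omega[hu]$.

\emph{Step 4: using the second half of the sample.}
Given $S_1$, the remaining positions enter $S_2$ independently, with a common probability $p'\geq p/2$. Following \cite{Tal}, write $t_+=\max(t,0)$ and consider
\[
Z=\sup_{q(y)\leq1}\Bigl(p'N\E_\omega\langle y,u\rangle_+-\sum_{\omega\in S_2}\langle y,u(\omega)\rangle_+\Bigr)\geq0.
\]
Let $\varepsilon_\omega$ be independent uniform signs. Symmetrization, contraction and (\ref{ridge}) give
\[
\E Z\leq2\,\E\max_\phi\Bigl|\sum_{\omega\in S_2}\varepsilon_\omega\phi(\omega)\Bigr|=O(L).
\]
The last step is Bernstein's inequality: each of the at most $2^{3L}$ sums has variance at most $1$ and terms bounded by $1$. So $Z\leq L^2$ with probability at least $1/2$. If this fails, replace $D$ by the empty set. We still have $\Pr[\omega\in D]\geq L^{-18}$.

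Suppose $Z\leq L^2$. Since $u$ is odd in the pattern,
\[
\sum_{\omega\in S_2}\langle y,u(\omega)\rangle_+\geq\frac p4N\E_\omega|\langle y,u\rangle|-L^2q(y)
\]
for all $y$. As $2L^8\beta\leq p/4$, it follows that
\[
L^8q(y)\leq\sum_{\omega\in S_2}\langle y,u(\omega)\rangle_++2L^8\|y\|_1 .
\]
Both sides are support functions of convex sets. Hence every point of $L^8K$ is within $\ell_\infty$-distance $2L^8$ of a point $\sum_{S_2}t_\omega u(\omega)$ with $t_\omega\in[0,1]$.

Let $C$ be as in Definition~\ref{def:abs}. We have $\sum C'u\in K$, and $\sum C''u\in L^7K$ by (\ref{ridge}). So $\sum Cu\in L^8K$. By Proposition~\ref{ban}, there is an indicator function $\xi$ of a subset of $S_2\cap D$ with $\|\sum(C-\xi)u\|_\infty\leq3L^8$.

Now apply Lemma~\ref{lat}(2) to the integer vector $\sum(C-\xi)\zeta$. It shows that $\sum(C-\xi)v$ is an integer combination of the vectors of $R$ with coefficients bounded by $3L^8+n^2\leq4L^8$. By the capacity of $R$, this is a subset sum of $S_1$. Hence $\sum Cv$ is a subset sum of $S$.
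\end{proof}

\subsection{Placing the absorbers}
Independent samples would cover $\G$ with their domains, but their union would not be separated. We keep enough independence by a coupling.

\begin{lemma}\label{place}
With probability $1-o(1)$ there are at most $L^{24}$ disjoint subsets of $\F^n$ with the following properties. Their union is separated and has size at most $\rho^{1/6}N$. With the patterns of $g$, they form absorbers whose domains cover $\G$.
\end{lemma}

\begin{proof}
Assign $L^{22}$ \emph{rounds} to each coset of $U$. There are $I\leq L^{24}$ rounds in all. Put $J=L^{20}$, and join two elements of $\F^n\times[J]$ if their positions are at distance at most $2\ell$. This graph has degree at most $JL^2$.

Select each vertex independently with probability $p_0=1/(20JL^2)$, and call the components of the selected subgraph \emph{clusters}. The probability that some cluster has at least $n$ vertices is at most $NJ(e/20)^n=o(1)$.

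For each round, thin the selected set by keeping each vertex independently with probability $p/p_0$. A given thinning meets a given cluster of size less than $n$ with probability at most $np/p_0\leq1/I$. We may therefore couple the $I$ thinnings, independently for different clusters, so that at most one of them meets each such cluster. Each thinning alone is still a set of independently selected vertices of density $p$.

Attach independent uniform patterns to all vertices of all thinnings. A round with coset $X$ now gives $J$ independent samples on $X$, one for each index in $[J]$. Apply Lemma~\ref{abs} to each. A fixed $\omega\in\G_X$ is missed by all $J$ domains with probability at most $e^{-L^2}$. So, with probability $1-o(1)$, in every round the $J$ domains cover $\G_X$.

Finally, choose one of the $J$ samples in each round, uniformly and independently of everything else. Given the preceding event, a fixed $\omega$ is missed by all chosen domains with probability at most $(1-1/J)^{L^{22}}\leq e^{-L^2}$. Thus the chosen domains cover $\G$ with probability $1-o(1)$. The expected total size of the chosen samples is $L^{47}\beta N=o(\rho^{1/6}N)$.

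Suppose that all clusters have size less than $n$. Each chosen sample lies in a coset of $U$, and different rounds use different clusters. So the chosen positions are distinct and separated. These positions were determined without reference to the patterns. We may therefore take their patterns to be those of $g$ without changing the joint law used above.
\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}
Fix $g$ and the absorbers so that Lemmas~\ref{rep} and \ref{place} hold. Partition $\G$ into sets $D_i$, each contained in the domain of the $i$th absorber. The absorbers depend on $g$, so we rewrite (\ref{eq:rep}) using fresh randomness.

For each $\alpha$, draw $\tilde c_\alpha\in c_\alpha+T$ as in Lemma~\ref{lat}(2). Independently for each $x$, draw a uniform pattern $\tau=\tau(x)$. Let $\tau^a$ be $\tau$ with coordinate $a$ negated. Then
\begin{align*}
v_a(x)&=\tau_a\bigl(v(x,\tau)-v(x,\tau^a)\bigr),\\
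v_*(x)&=v(x,\tau)+\sum_{a:\tau_a=-1}v_a(x).
\end{align*}
Thus $v_\alpha(x)=\sum_\omega F_{\alpha,x}(\omega)v(\omega)$, where $F_{\alpha,x}$ is a combination of at most $3L$ point masses with coefficients in $\{0,\pm1\}$. Each point mass is located uniformly on $\{x\}\times\{\pm1\}^A$. Put
\[
C=\sum_{\alpha,x}\tilde c_\alpha(x)F_{\alpha,x},\qquad C'=\sum_{\alpha,x}(\Pi c_\alpha)(x)\,\E F_{\alpha,x}.
\]
Then $C$ is integer valued, $\Phi(g)-\Phi^*=2\sum Cv$, and
\[
\|C'\|_\infty\leq(L+1)\cdot2L^2\sqrt\rho\cdot3L\,2^{-L}\leq\beta2^{-L}.
\]

Fix $\alpha$ and a test $\phi$ of the $i$th absorber. The variables $Y_x=\langle F_{\alpha,x},\phi\mathbf1_{D_i}\rangle$ are independent, with $|Y_x|\leq3L$ and $\sum_x\E Y_x^2\leq9L^2$. The contribution of $\alpha$ to $\langle C-C',\phi\mathbf1_{D_i}\rangle$ is
\[
\sum_x(\Pi c_\alpha)(x)(Y_x-\E Y_x)+\sum_x(\tilde c_\alpha-\Pi c_\alpha)(x)Y_x .
\]
By Bernstein's inequality, except with probability $e^{-\Omega(L^2)}$, the first sum is at most $L^3$ in absolute value and $\sum Y_x^2\leq L^5$. Given such $Y_x$, Lemma~\ref{lat}(2) bounds the second sum by $L^5$ in absolute value, except with probability $e^{-\Omega(L^3)}$.

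There are only $2^{O(L)}$ triples $(\alpha,i,\phi)$. So some outcome satisfies $|\langle C-C',\phi\mathbf1_{D_i}\rangle|\leq L^7$ for all $i$ and $\phi$. By Definition~\ref{def:abs}, each $\sum_{D_i}Cv$ is then a subset sum of the $i$th absorber. Negating $g$ at the positions of all these subsets gives $f$ with $\Phi(f)=\Phi^*$. This proves the first assertion.

The Hamming balls of radius $\rho^{1/6}N$ around these functions $f$ cover at least half of all Boolean functions. Hence there are at least $2^{(1-H(\rho^{1/6}))N-1}$ of them, and $\rho\to0$. \qed

\section{Lower Bound}

\begin{theorem}\label{th:low}
For every $\epsilon\in(0,1)$ there is $\ell_0$ such that the following holds for all large $n$. If $\ell_0\leq\ell\leq k\leq n/2$ and $V(k)V(\ell)^{1-\epsilon}\geq2^n$, then
\[
\E\max_{f\in\mathcal E(n,\ell,k)}|\langle f,g\rangle|\leq2^n/n^5,
\]
where an empty maximum is $0$. Consequently, with probability at least $1-1/n$, the function $g$ has relative distance at least $1/2-n^{-4}$ from every member of $\mathcal E(n,\ell,k)$. Moreover, $|\mathcal E(n,\ell,k)|\leq2^{2^{n+1}/n^4}$.
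\end{theorem}

\subsection{An identity and a norm estimate}
For $e=(a,b)\in\F^{2n}$, define the operator $W_e$ on $\R^N$ by $(W_ef)(x)=\chi_b(x)f(x+a)$. Put $\Delta_e(f)=\langle f,W_ef\rangle$. Since $W_e^T=(-1)^{a\cdot b}W_e$, we have $\Delta_e=0$ when $a\cdot b=1$. For $e'=(a',b')$, put $[e,e']=a\cdot b'+a'\cdot b$. For a real function $z$ on $\F^{2n}$, define
\[
\tilde z(e')=\sum_ez(e)(-1)^{[e,e']},\qquad z^\circ(e)=(-1)^{a\cdot b}z(e).
\]
The matrices $W_{e'}/\sqrt N$ form an orthonormal eigenbasis of the map $Y\mapsto\sum_ez(e)W_eYW_e^T$, with eigenvalues $\tilde z(e')$. Evaluating its quadratic form at $Y=fg^T$ gives the identity behind the quantum MacWilliams relations \cite{SL}:
\begin{equation}\label{mw}
\sum_ez(e)\Delta_e(f)\Delta_e(g)=\frac1N\sum_{e'}\tilde z(e')\langle f,W_{e'}g\rangle^2 .
\end{equation}

\begin{lemma}\label{chaos}
Suppose $z=z^\circ$, and put $M_z(g)=\sum_ez(e)\Delta_e(g)W_e$. Then
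\[
\E\|M_z(g)\|\leq N|z(0)|+O(n)\max\{\|\tilde z\|_\infty,\sqrt N\|z\|_2\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:chaos}.

\subsection{Proof of Theorem~\ref{th:low}}
Put $D=\log V(\ell)$, $\eta=\epsilon/5$ and $\theta=n^{-12}$. We take $\ell_0$ large in terms of $\epsilon$. Note that $D\geq\frac12\ell_0\log n$. The hypothesis and (\ref{ent}) give $H(k/n)\geq1/2$ and $n(1-H(k/n))\leq D$. Hence $k\geq0.11n$ and, by Pinsker's inequality, $1-2k/n\leq\sqrt{2D/n}$.

Choose $a$ and $b$ independently as follows.
\begin{itemize}
\item If $\ell\geq\sqrt n$, the bits of $a$ are independent with mean $(1-\eta/2)\ell/n$. Otherwise $a$ is a sum of $2\lfloor\ell/2\rfloor$ independent uniform unit vectors.
\item The bits of $b$ are independent with mean $q=(k-t)/n$, where $t=3\sqrt{n\ln n}$.
\end{itemize}
Both laws are invariant under coordinate permutations and have nonnegative Fourier transforms. Let $\nu$ be the joint law, so that $\tilde\nu\geq0$. Except with probability $n^{-13}$,
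\begin{equation}\label{typ}
(1-\eta)\ell\leq|a|\leq\ell,\qquad k-2t\leq|b|\leq k.
\end{equation}
For independent bits this is Chernoff's bound. For the sum of unit vectors, the probability of $j$ repeated coordinates is at most $\binom\ell j(\ell/n)^j$, and we take $j=\lceil\eta\ell/4\rceil$.

Let $w$ be the restriction of $\nu$ to the set (\ref{typ}). On this set, concavity of $H$ gives $nH(|a|/n)\geq(1-\eta)D$. Since $H'(x)=O(1-2x)$ on $[0.1,1/2]$, we also have
\[
nH(|b|/n)\geq\log V(k)-O(\sqrt{D\log n})\geq\log V(k)-\eta D.
\]
Permutation invariance gives $w(a,b)\leq\binom n{|a|}^{-1}\binom n{|b|}^{-1}$. So, by (\ref{ent}) and the hypothesis,
\[
\max w\leq(n+1)^22^{-n-3\eta D}\leq\theta^2/N.
\]

Next, averaging first over $b$ gives
\[
|\widetilde{\nu^\circ}(a',b')|\leq\E(1-2q)^{|a+a'|}\leq\E(1-2q)^{|a|}.
\]
The second inequality holds because the law of $a$ has a nonnegative Fourier transform. We have $1-2q\leq0.8$, and $1-2q\leq n^{-1/5}$ when $\ell<\sqrt n$. So the right side is at most $2n^{-13}$. Altogether,
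\[
\tilde w\geq-\theta,\quad\tilde w(0)\geq\tfrac12,\quad\|\widetilde{w^\circ}\|_\infty\leq\theta,\quad N\|w\|_2^2\leq\theta^2 .
\]

Define $w_1$ by $\tilde w_1=\tilde w\,\mathbf1[\tilde w>\theta]$, and put $w_2=w-w_1$. Then $\|\tilde w_2\|_\infty\leq\theta$ and $\|w_2\|_2\leq\|w\|_2$. By Parseval's identity,
\[
\sum\tilde w_1\leq N^2\|w\|_2^2/\theta\leq\theta N.
\]
Hence $0\leq w_1(0)\leq\theta/N$. The transform of $(-1)^{a\cdot b}$ has constant modulus $N$, so also $\|\widetilde{w_1^\circ}\|_\infty\leq\theta$. Thus $z=(w_2+w_2^\circ)/2$ satisfies
\[
z=z^\circ,\quad\|\tilde z\|_\infty\leq2\theta,\quad\sqrt N\|z\|_2\leq\theta,\quad N|z(0)|\leq\theta.
\]
Lemma~\ref{chaos} gives $\E\|M_z(g)\|=O(n\theta)$.

Let $f\in\mathcal E(n,\ell,k)$. Then $\Delta_e(f)=0$ on the support of $w$. Applying (\ref{mw}) to $w_1$, whose transform is nonnegative, we get
\begin{align*}
0&=\sum_ew_1(e)\Delta_e(f)\Delta_e(g)+\langle f,M_z(g)f\rangle\\
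&\geq\frac{\langle f,g\rangle^2}{2N}-N\|M_z(g)\|.
\end{align*}
This holds for all such $f$ at once. So $\E\max_f|\langle f,g\rangle|=O(N\sqrt{n\theta})\leq N/n^5$. Markov's inequality gives the assertion about distances.

Finally, suppose that $\mathcal E(n,\ell,k)$ shatters a set $S$ of inputs. Choose $f$ agreeing with $g$ on $S$ and depending only on $g|_S$. Then $\E\langle f,g\rangle=|S|$, so $|S|\leq N/n^5$. The Sauer--Shelah lemma gives $|\mathcal E(n,\ell,k)|\leq(N+1)^{N/n^5}$. \qed

\subsection{Comparison of the bounds}

\begin{corollary}\label{cor}
There are absolute constants $\ell_0$ and $C$ with the following property. Let $\ell_0\leq\ell\leq k$ and $\Lambda=\sqrt{k\ell\log(2k/\ell)}$, and let $n\to\infty$.
\begin{enumerate}
\item If $n\geq2k+C\Lambda$, then $\log|\mathcal E(n,\ell,k)|=(1-o(1))2^n$, and almost every function has relative distance $o(1)$ from $\mathcal E(n,\ell,k)$.
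\item If $2k\leq n\leq2k+\Lambda/2$, then $|\mathcal E(n,\ell,k)|\leq2^{o(2^n)}$, and almost every function has relative distance at least $1/2-o(1)$ from every member.
\end{enumerate}
\end{corollary}

\begin{proof}
For $n\geq2k$ we have $\log(2^n/V(k))\geq(n-2k)^2/(2n)$ and $\log V(\ell)\leq\ell\log(en/\ell)$. In case 1 with $n\leq4k$, the first quantity is at least $C^2\ell\log(2k/\ell)/8$ and the second is at most $4\ell\log(2k/\ell)$. In case 1 with $n>4k$, the first is at least $n/8$, and $n\geq C\ell$. For large $C$, Theorem~\ref{th:up} applies in both situations.

In case 2, (\ref{ent}) and $H(x)\geq4x(1-x)$ give
\[
\log\frac{2^n}{V(k)}\leq\frac{(n-2k)^2}n+\log(n+1)\leq\frac12\log V(\ell).
\]
So Theorem~\ref{th:low} applies with $\epsilon=1/2$.
\end{proof}

\begin{remark}
The same estimates show that, in this range, the least $n\geq2k$ satisfying (\ref{gv}) is also $2k+\Theta(\Lambda)$.
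\end{remark}

\section{Conclusion}
We have shown that, when $V(k)V(\ell)^{300}\leq2^n$, the extended propagation criterion, resiliency and maximal degree can be imposed together on almost every Boolean function by a negligible change. For $\ell_0(\epsilon)\leq\ell\leq k\leq n/2$, even a constant correlation with a typical function is impossible once $V(k)V(\ell)^{1-\epsilon}\geq2^n$. The GV bound of \cite{MKIKU} thus has the correct second-order size for this question.

The exponent $300$ has not been optimized. We expect that it can be replaced by $1+\epsilon$ for large $\ell$, but we have not proved this. Our argument changes only a separated set of inputs, and that alone loses a power of $V(\ell)$. The proof also gives no efficient way to evaluate the functions. The exact asymptotics of $N(d,d^\perp)$ remain open.

\appendices
\section{Proof of Lemma~\ref{lat}}\label{app:lat}
(1) A sublattice of $\Z^m$ has determinant at least $1$, so $\Psi_j\geq0$. The full lattice of relations has some corank $r\leq d$. Its determinant equals that of the integer lattice orthogonal to it, which is at most $(2\sqrt m)^r$ by Hadamard's inequality. Hence both minima are at most $dn$, which also bounds the corank of $T(R)$.

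The inequality
\[
\det(T+T')\det(T\cap T')\leq\det T\det T'
\]
shows that $\Psi_j$ is submodular. So the sum of two minimizers is a minimizer. Minimizers are primitive, and therefore the one of largest rank is unique.

(2) Write $T=T(R)$, and let $\Lambda$ be a primitive sublattice of rank $j$ of the dual lattice $T^*$. Then $T\cap\Lambda^\perp$ has rank $\operatorname{rank}T-j$ and determinant $\det T\det\Lambda$. Minimality gives $\det\Lambda\geq4^{-j}$. So Proposition~\ref{rm} applies to $4T^*$.

Put $s=40(n+2)$. By Poisson summation, for every $x$ in the span of $T$, the sum $\sum_{t\in T}e^{-\pi\|t+x\|_2^2/s^2}$ lies between $1/2$ and $3/2$ times a constant independent of $x$. Choose $\tilde c\in c+T$ with probability proportional to $e^{-\pi\|\tilde c-\Pi_Rc\|_2^2/s^2}$. Completing the square bounds the moment generating function by $3e^{s^2\|y\|_2^2/(4\pi)}$, which gives the stated estimate. A union bound over the $m$ coordinates gives an outcome with $\|\tilde c-\Pi_Rc\|_\infty=O(n^{3/2})$.

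(3) Let $T'$ attain $\Psi(R,w)$. Let $T''$ consist of its vectors with last coordinate $0$, viewed as relations of $R$. If $T'=T''$, then $\Psi(R,w)\geq\Psi(R)+1$, contrary to the assumption. So $T'=T''\oplus\Z(-\zeta,j)$ with $j\geq1$, and
\[
\Psi(R,w)=\Psi_1(T'')+\tfrac12\log(j^2+\delta^2),
\]
where $\delta$ is the distance from $\zeta$ to the span of $T''$. As $\Psi_1(T'')\geq\Psi(R)$, it follows that $j=1$, that $\delta^2\leq2^{\beta^2}-1\leq\beta^2$, and that $\Psi_1(T'')<\Psi(R)+1$.

By submodularity and the minimality of $T=T(R)$, we have $\Psi_2(T''\cap T)\leq\Psi_2(T'')$. That is,
\[
\Psi_1(T''\cap T)+\operatorname{rank}T''-\operatorname{rank}(T''\cap T)\leq\Psi_1(T'').
\]
The difference of ranks is thus less than $1$. So $T''$ lies in the span of $T$, and $\|\Pi_R\zeta\|_2\leq\delta\leq\beta$. \qed

\section{Proof of Lemma~\ref{chaos}}\label{app:chaos}
We iterate the matrix Khintchine inequality, as in \cite{HP}. Put $M(u,v)=\sum_ez(e)\langle u,W_ev\rangle W_e$. Only symmetric $W_e$ occur, so $M(u,v)=M(v,u)$. Let $\gamma$ be a standard Gaussian vector and take $g=\operatorname{sign}\gamma$. Then
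\[
\E\bigl[M(\gamma,\gamma)-Nz(0)I\mid g\bigr]=\tfrac2\pi\bigl(M_z(g)-Nz(0)I\bigr).
\]
Let $\gamma'$ be an independent copy of $\gamma$. Then $\E M(\gamma',\gamma')=Nz(0)I$, and
\[
M(\gamma,\gamma)-M(\gamma',\gamma')=2M(u,v),
\]
where $u=(\gamma+\gamma')/\sqrt2$ and $v=(\gamma-\gamma')/\sqrt2$ are independent standard Gaussian vectors. By Jensen's inequality it suffices to bound $\E\|M(u,v)\|$.

Put $K=\sum_ez(e)W_e\otimes W_e$. The eigenvalue computation before (\ref{mw}) gives $\|K\|=\|\tilde z\|_\infty$. For fixed $v$, we have $M(u,v)=\sum_xu_xM_x$ with symmetric $M_x$. Stacking the $M_x$ gives the $N^2\times N$ matrix $K(v\otimes I)$. Proposition~\ref{nck} therefore gives
\[
\E_u\|M(u,v)\|=O(\sqrt n)\,\|K(v\otimes I)\|.
\]
Now $K(v\otimes I)=\sum_yv_yK_y$ with $K_y=K(\delta_y\otimes I)$. We have $\sum K_yK_y^T=KK^T$. Since $\operatorname{tr}(W_e^TW_{e'})=N\mathbf1[e=e']$, we also have $\sum K_y^TK_y=N\|z\|_2^2I$. A second application of Proposition~\ref{nck} completes the proof. \qed

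\end{document}
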